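# Minimum Beam-On Time under the Interleaf Distance, Interleaf Motion and Tongue-and-Groove Constraints: a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of writing a non-negative integer $M\times N$ matrix as a weighted sum of multileaf collimator segments, with non-negative integer weights of minimum total. Engelbeen and Fiorini (*Networks, 2010*) proved that the problem is polynomial under the interleaf distance constraint, alone or with the interleaf motion constraint. We extend their theorem to every family of segments that is closed under coordinatewise minimum and maximum of the leaf positions and is given by a list of implications between these positions. We then classify all combinations of the interleaf distance constraint, with any bound $c$, with the interleaf motion and tongue-and-groove constraints. If the tongue-and-groove constraint is imposed without the interleaf motion constraint, the problem is NP-hard for every fixed $c\ge 2$, even when all entries are at most 4. Every other combination can be solved in time $O(MN+KM)$, where $K$ is the number of segments output. This removes a logarithmic factor from the bound of Engelbeen and Fiorini for their two constraints together. Under the tongue-and-groove constraint alone, entries at most 2 suffice for NP-hardness. This answers a question left open by Engelbeen and Kiesel (*Algorithmic Oper. Res., 2010*), who showed that the binary case is polynomial.

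**Keywords:** Decomposition of integer matrices, multileaf collimator, beam-on time, tongue-and-groove constraint, NP-hardness.

## 1 Introduction

In intensity modulated radiation therapy, the radiation to be sent from one direction is prescribed by an $M\times N$ matrix $I=(i_{mn})$ of non-negative integers. A multileaf collimator shapes the beam by sliding a left and a right leaf into each row. In step-and-shoot mode, several leaf configurations are used in turn, and their exposures must add up to $I$.

Formally, a *segment* is an integer vector $S=(\ell_1,r_1,\dots,\ell_M,r_M)$ with $1\le \ell_m\le r_m\le N+1$ for all $m$. It *covers* the cell $(m,n)$ if $\ell_m\le n<r_m$. We put $s_{mn}=1$ in this case and $s_{mn}=0$ otherwise. Row $m$ is *closed* if $\ell_m=r_m$. For a family $\mathcal S$ of allowed segments, the *minimum beam-on time problem* is

$$
\begin{aligned}
\text{(BOT)}\qquad \min\ &\sum_{S\in\mathcal S}\alpha_S\\
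\text{s.t. }\ &\sum_{S\in\mathcal S}\alpha_S\,s_{mn}=i_{mn} &&\forall m,n,\\
&\alpha_S\in\mathbb Z_+ &&\forall S\in\mathcal S .
\end{aligned}
$$

A feasible solution is a *decomposition* of $I$, and its value is its *beam-on time*. We denote by $K$ the number of distinct segments output by an algorithm. Running times count arithmetic operations and comparisons.

Three standard constraints on $\mathcal S$ concern us; others are listed in [4]. The *interleaf distance constraint* with bound $c\in\mathbb Z_+\cup\{\infty\}$ is

$$|\ell_m-\ell_{m'}|\le c\quad\text{and}\quad |r_m-r_{m'}|\le c\qquad\text{for all } m,m'. \tag{IDC}$$

It is void when $c=\infty$. The *interleaf motion constraint* is

$$\ell_m\le r_{m'}\qquad\text{whenever } |m-m'|=1. \tag{IMC}$$

The *tongue-and-groove constraint* prevents underdosage along the border between two rows. It reads

$$i_{mn}\le i_{m'n}\ \Longrightarrow\ s_{mn}\le s_{m'n}\qquad\text{for all } n,\text{ whenever } |m-m'|=1. \tag{TGC}$$

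Algorithms for BOT under IMC were given by Kamath *et al.* [9], Baatar *et al.* [2] and Kalinowski [7]. The main theorem of Engelbeen and Fiorini [3, Theorem 2.3] states that BOT is polynomial under IDC. They obtain the running times $O(MN+KM)$ under IDC and $O(MN\log M+KM)$ under IDC and IMC together.

For TGC with $c=\infty$, Kamath *et al.* [10] computed decompositions that are optimal among those in which the leaves move in one direction. Kalinowski [8] proved that this restriction costs nothing when IMC is also imposed. Under TGC alone, Engelbeen and Kiesel [5] gave a polynomial algorithm for binary matrices and noted that the complexity of the general problem was unknown. We know of no later solution, and of no earlier result on TGC with a finite distance bound.

Our main result determines the complexity of all these combinations.

**Theorem 1.1.** *Consider BOT under IDC with bound $c\in\mathbb Z_+\cup\{\infty\}$, together with any subset of the constraints IMC and TGC.*

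*(i) Suppose that TGC is not imposed, or that IMC is imposed, or that $c\le1$. Then feasibility and the optimal beam-on time can be determined in time $O(MN)$, and an optimal decomposition can be found in time $O(MN+KM)$. These bounds are uniform in $c$.*

*(ii) In the remaining case, TGC is imposed without IMC and $c\ge2$. The problem is then NP-hard for each fixed $c$, even if all entries of $I$ are at most 4. For $c=\infty$, it is NP-hard even if all entries are at most 2.*

Part (i) contains the polynomiality results of [3], removes the factor $\log M$, and allows all three constraints at once. By [5], the entry bound 2 in part (ii) is best possible unless P = NP.

Behind part (i) lies a more general statement. BOT is polynomial for every family of segments closed under coordinatewise minimum and maximum, when the family is given by implications between leaf positions (Theorem 2.3). Conversely, if any one fixed rule without this closure property may be used alongside the implications, the problem becomes NP-hard (Theorem 2.4).

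The positive results build on earlier ideas. Cumulative counts of leaf positions are used in [2], and their treatment as a system of difference constraints is due to [3]. The inequalities we obtain for TGC with IMC are essentially those of [8, 10].

Section 2 develops the model, and Section 3 proves Theorem 1.1(i). Section 4 contains the two reductions that prove Theorem 1.1(ii).

## 2 Modeling the Constraints

### 2.1 Lattice Constraints

A *leaf* is one of the $2M$ coordinates of a segment, and $x(S)$ denotes the position of leaf $x$ in $S$. The coordinatewise minimum $S\wedge S'$ and maximum $S\vee S'$ of two segments are again segments. We call a family of segments a *lattice* if it is closed under both operations. An *implication* is a condition

$$x\le j\ \Longrightarrow\ y\le k,$$

where $x,y$ are leaves, possibly equal, and $j,k\in\{0,\dots,N+1\}$.

For example, IDC consists of the implications

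$$\ell_{m'}\le n-c\Rightarrow \ell_m\le n,\qquad r_{m'}\le n-c\Rightarrow r_m\le n\qquad(c<n\le N).$$

Likewise, IMC consists of the implications $r_{m'}\le n\Rightarrow\ell_m\le n$ for adjacent rows and $1\le n\le N$. One can also express a separate distance bound for each pair of leaves, travel limits, and lower and upper bounds on $r_m-\ell_m$.

The next lemma is a form of the classical description of sublattices of a product by conditions on two coordinates; see Topkis [13]. We include the short proof.

**Lemma 2.1.** *A family of segments is a lattice if and only if it is the set of all segments satisfying some list of implications.*

*Proof.* Let $S$ and $S'$ satisfy $x\le j\Rightarrow y\le k$. If $x(S\wedge S')\le j$, then one of the two segments has $x\le j$, so $y(S\wedge S')\le k$. If $x(S\vee S')\le j$, then both have $x\le j$, so $y(S\vee S')\le k$.

Conversely, let $\mathcal S$ be a lattice, and let $Z$ be a segment satisfying every implication valid on $\mathcal S$. For any leaves $x,y$, the segment $Z$ violates $x\le x(Z)\Rightarrow y\le y(Z)-1$. Hence some $S^{xy}\in\mathcal S$ has $x(S^{xy})\le x(Z)$ and $y(S^{xy})\ge y(Z)$. The segment $\bigvee_y S^{xy}$ is at least $Z$ in every coordinate and agrees with $Z$ at $x$. Thus $Z=\bigwedge_x\bigvee_y S^{xy}\in\mathcal S$. □

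Given a decomposition with beam-on time $T$, let $P_x(j)$ be the total weight of its segments with $x\le j$. If $\mathcal S$ is defined by a list of implications, these numbers satisfy

$$0=P_x(0)\le P_x(1)\le\dots\le P_x(N+1)=T\qquad\text{for every leaf }x, \tag{1}$$

$$P_{\ell_m}(n)-P_{r_m}(n)=i_{mn}\qquad\text{for every cell }(m,n), \tag{2}$$

$$P_x(j)\le P_y(k)\qquad\text{for every listed implication } x\le j\Rightarrow y\le k. \tag{3}$$

This remains true if the weights are non-negative reals. The conditions are also sufficient.

**Proposition 2.2.** *Every integer solution of (1)–(3) yields a decomposition of $I$ over $\mathcal S$ with beam-on time $T$. It has $K\le 2MN+1$ distinct segments and can be computed in time $O(MN+KM)$.*

*Proof.* For $t=1,\dots,T$, define $S_t$ by $x(S_t):=\min\{j:P_x(j)\ge t\}$. By (1), all positions lie in $\{1,\dots,N+1\}$, and

$$x(S_t)\le j\iff t\le P_x(j).$$

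Since $P_{r_m}\le P_{\ell_m}$, we have $\ell_m(S_t)\le r_m(S_t)$. By (3), $S_t$ satisfies every listed implication. It covers $(m,n)$ exactly when $P_{r_m}(n)<t\le P_{\ell_m}(n)$. By (2), this happens for $i_{mn}$ values of $t$.

The segment $S_t$ stays unchanged up to and including time $t'=\min_x P_x(x(S_t))$. We output it with weight $t'-t+1$ and, if $t'<T$, advance the leaves to obtain $S_{t'+1}$. Each leaf advances at most $N$ steps in total, and some leaf advances between any two outputs. Both bounds follow. □

This construction is the standard decomposition algorithm of [2, 3]. It can also be seen as the familiar decomposition of an order-preserving function into its level sets; see Stanley [12].

**Theorem 2.3.** *Let $\mathcal S$ be a lattice of segments given by $E$ implications. In time $O(MN(MN+E))$ one can find an optimal solution of BOT or decide that none exists. Allowing non-negative real weights changes neither feasibility nor the optimal value.*

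*Proof.* Identify all variables $P_x(0)$ with one source variable, and all variables $P_x(N+1)$ with $T$. Then (1)–(3) consists of $O(MN+E)$ inequalities $v\ge u+b$, with $b$ integer, on $O(MN)$ variables. Represent each inequality by an arc from $u$ to $v$ of length $b$. By (1), every node is reachable from the source.

If there is a cycle of positive length, the system has no real solution. Otherwise, the longest path lengths from the source form its coordinatewise least real solution, and this solution is integer. The Bellman–Ford method finds the cycle or the solution within the stated time [1]. It remains to apply Proposition 2.2. □

We next show that no further rule can be added to the implications without losing tractability. Fix a family $\mathcal R$ of segments with $M_0$ rows and $N_0$ columns. An instance of BOT($\mathcal R$) consists of a matrix with $N_0$ columns, a list of implications, and a list of disjoint blocks of $M_0$ consecutive rows. A segment is allowed if it satisfies the implications and its restriction to each listed block belongs to $\mathcal R$.

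**Theorem 2.4.** *BOT($\mathcal R$) is polynomial if $\mathcal R$ is a lattice, and NP-hard otherwise.*

*Proof.* The first claim follows from Lemma 2.1 and Theorem 2.3.

For the second, choose $U,V\in\mathcal R$ such that $U\wedge V$ and $U\vee V$ are not both in $\mathcal R$. Then $U$ and $V$ are incomparable, so there are leaves $x,y$ with $x(V)<x(U)$ and $y(U)<y(V)$. Let $A$ be the condition $x\le x(V)$, and let $B$ be the condition $y\le y(U)$. The segment $V$ satisfies only $A$, and $U$ satisfies only $B$. The segment $U\wedge V$ satisfies both, and $U\vee V$ satisfies neither.

We reduce from graph 3-coloring [6]. For each vertex $w$, create a listed block whose entries are those delivered by $U$ with weight 2 and $V$ with weight 1. Using Lemma 2.1, restrict this block to the lattice $\{U,V,U\wedge V,U\vee V\}$. Write $A_w,B_w$ for the two conditions in this block.

For each $w$, add the rows $(1,0,\dots,0)$ and $(2,0,\dots,0)$, with their right leaves fixed at position 2. Require their left leaves to be at position 1 exactly when $A_w$, respectively $B_w$, holds. All these requirements can be written as implications. For each edge $ww'$, add the implication $A_w\Rightarrow B_{w'}$. Finally, add one row $(3,0,\dots,0)$, which makes the beam-on time at least 3.

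Suppose there is a decomposition with beam-on time 3. The added rows force $A_w$ to hold during one time unit and $B_w$ during two. Hence block $w$ uses $U\wedge V$ and $U\vee V$ equally often. One of these is forbidden, so neither is used, and $V$ is used exactly once. Color $w$ by the time at which this happens. The edge implications make the coloring proper.

Conversely, given a proper 3-coloring, use $V$ at time $t$ in the blocks of color $t$ and $U$ in the other blocks. Set the added rows as required, with the last row covering its first cell throughout. This gives a decomposition with beam-on time 3. □

### 2.2 The Tongue-and-Groove Constraint

TGC does not define a lattice in general. For $I=\binom11$, it allows the segments $(1,1,2,2)$ and $(1,2,1,2)$, but not their minimum $(1,1,1,2)$. The first of these segments violates IMC. Once such segments are excluded, we do get a lattice.

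**Lemma 2.5.** *A segment satisfies IMC and TGC if and only if*

$$\ell_a\le n\Rightarrow\ell_b\le n\qquad\text{and}\qquad r_b\le n\Rightarrow r_a\le n \tag{4}$$

*for all adjacent rows $a,b$ and all columns $n$ with $i_{an}\le i_{bn}$.*

*Proof.* Assume IMC and TGC, and let $i_{an}\le i_{bn}$. If $\ell_a\le n<\ell_b$, then IMC gives $r_a\ge\ell_b>n$. If $r_b\le n<r_a$, then IMC gives $\ell_a\le r_b\le n$. In both cases $(a,n)$ is covered and $(b,n)$ is not, contrary to TGC. So (4) holds.

Now assume (4). If $i_{an}\le i_{bn}$, then $\ell_a\le n<r_a$ implies $\ell_b\le n<r_b$, which is TGC. Suppose IMC fails, so that $\ell_m\le r_m\le n<\ell_{m'}\le r_{m'}$ for some adjacent rows $m,m'$ and some column $n$. If $i_{mn}\le i_{m'n}$, the first implication in (4) fails for $(a,b)=(m,m')$. Otherwise the second fails for $(a,b)=(m',m)$. □

For small distance bounds, IMC can be added at no cost.

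**Observation 2.6.** *Let $c\le1$. For every segment satisfying IDC, there is a segment that covers the same cells and satisfies both IDC and IMC.*

*Proof.* If $c=0$, all rows of the segment are identical, so IMC holds. Let $c=1$, and suppose $r_a\le n<\ell_b$ for some rows $a,b$. By IDC, all right leaves are at most $n+1$ and all left leaves are at least $n$. Move every row closed at position $n+1$ to position $n$. Now all left leaves equal $n$ and all right leaves lie in $\{n,n+1\}$. □

## 3 A Fast Algorithm

Assume for now that $c\ge1$, and that IMC is imposed whenever TGC is. By Lemma 2.5, the model of Section 2.1 applies. Put $p_{mn}:=P_{\ell_m}(n)$, so that $P_{r_m}(n)=p_{mn}-i_{mn}$, and let $p_{m0}=i_{m0}=0$. The system (1)–(3) becomes $T\ge\max_m p_{mN}$ together with the following inequalities for $1\le n\le N$:

$$p_{mn}\ge p_{m,n-1}+\max\{0,\ i_{mn}-i_{m,n-1}\}\qquad\forall m, \tag{5}$$

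$$p_{mn}\ge p_{m',n-c},\qquad p_{mn}\ge p_{m',n-c}-i_{m',n-c}+i_{mn}\qquad\forall m,m',\ \text{if } n>c, \tag{6}$$

$$p_{mn}\ge p_{m'n}-e_n(m',m)\qquad\text{if } |m-m'|=1. \tag{7}$$

Inequality (7) is present only under IMC, with

$$e_n(m',m):=\begin{cases} i_{m'n}&\text{if TGC is not imposed,}\\ \max\{0,\ i_{m'n}-i_{mn}\}&\text{if TGC is imposed.}\end{cases}$$

Inequalities (5) and (6) bound column $n$ from below in terms of earlier columns. As in [3], two maxima per column suffice to evaluate (6). For (7), we replace the sorting subroutine of [3] by one sweep in each direction, a device familiar from distance transforms [11].

**Algorithm 1** Least solution of (5)–(7).

**Input:** The matrix $I$, the bound $c\ge1$ and the imposed constraints.
**Output:** The least solution $p$ and the optimal beam-on time $T$.

```
p[m,0] ← 0 for all m
for n = 1,...,N do
  p[m,n] ← p[m,n−1] + max{0, i[m,n] − i[m,n−1]} for all m
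  if n > c then
    μ⁺ ← max over m of p[m,n−c]
    μ⁻ ← max over m of (p[m,n−c] − i[m,n−c])
    p[m,n] ← max{p[m,n], μ⁺, μ⁻ + i[m,n]} for all m
  end if
  if IMC is imposed then
    for m = 2,...,M do    p[m,n] ← max{p[m,n], p[m−1,n] − e_n(m−1,m)}
    for m = M−1,...,1 do  p[m,n] ← max{p[m,n], p[m+1,n] − e_n(m+1,m)}
  end if
end for
T ← max over m of p[m,N]
```

**Proposition 3.1.** *Algorithm 1 computes the coordinatewise least solution of (5)–(7) in time $O(MN)$. This solution is integer.*

*Proof.* The running time and integrality are clear. By induction on the assignments, every value given to $p_{mn}$ is a lower bound on that variable in every solution. It remains to show that the output is feasible.

Inequalities (5) and (6) for column $n$ hold before the sweeps, and the sweeps only increase that column. After the first sweep, (7) holds whenever $m'=m-1$. The second sweep establishes (7) for $m'=m+1$, because $p_{m+1,n}$ is final when row $m$ is processed.

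An increase of $p_{mn}$ in the second sweep could only spoil the inequality $p_{m+1,n}\ge p_{mn}-e_n(m,m+1)$. But after such an increase we have $p_{mn}=p_{m+1,n}-e_n(m+1,m)$. Since $e_n\ge0$, that inequality still holds. □

For example, take $c=2$, all three constraints, and the following matrix from [3]. The algorithm gives

$$I=\begin{pmatrix}0&0&3&4\\2&1&2&2\end{pmatrix},\qquad p=\begin{pmatrix}0&1&4&5\\2&2&3&3\end{pmatrix},\qquad T=5.$$

*Proof of Theorem 1.1(i).* If $c=1$, we may add IMC by Observation 2.6, since TGC depends only on the covered cells. Propositions 3.1 and 2.2 therefore settle all cases with $c\ge1$.

If $c=0$, a decomposition can exist only if all rows of $I$ are equal. In that case, solve the unconstrained problem for one row and copy its leaf positions to all rows. The resulting segments satisfy all three constraints. □

## 4 The Hard Cases

In this section TGC is imposed and IMC is not. We view a decomposition with beam-on time $T$ as a list of $T$ segments of weight 1, and treat repeated segments as distinct members of the list. TGC then says that the sets of segments covering two vertically adjacent cells are nested. We use two facts repeatedly:

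- Vertically adjacent cells with entry 1 are covered by the same segment.
- No segment covers two cells of a row that are separated by a zero entry.

Both reductions start from 3-SAT, with three distinct variables in each clause [6]. Let $\nu$ be the number of variables.

### 4.1 No Distance Bound

**Theorem 4.1.** *BOT under TGC alone is NP-hard for matrices with entries in $\{0,1,2\}$.*

*Proof.* Give each variable a block of five columns, and separate consecutive blocks by a zero column. The matrix has a top row, followed, for each clause, by a neutral row and a clause row. The entries in the block of a variable $x$ are as follows.

| Row | Entries |
|---|---|
| top row | $1\ 0\ 0\ 0\ 1$ |
| neutral row, or clause without the variable $x$ | $1\ 1\ 1\ 1\ 1$ |
| clause containing the literal $x$ | $1\ 1\ 1\ 2\ 1$ |
| clause containing the literal $\bar x$ | $1\ 2\ 1\ 1\ 1$ |

We claim that the formula is satisfiable if and only if the optimal beam-on time is at most $2\nu+2$.

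Given a satisfying assignment, use two segments $A_x,B_x$ in the block of $x$. In the top row they cover columns 1 and 5 of the block, respectively. In the other rows they are defined as follows.

- If $x$ is true, $A_x$ covers columns 1–3 and $B_x$ covers columns 4–5. In the clauses containing the literal $x$, extend $A_x$ to column 4.
- If $x$ is false, $A_x$ covers columns 1–2 and $B_x$ covers columns 3–5. In the clauses containing $\bar x$, extend $B_x$ to column 2.

One unit is still missing from each entry 2 that comes from a false literal. There are at most two such cells in any row, so two further segments complete the decomposition. In each nonzero column, one segment covers all positive cells, and every vertical neighbor of an entry 2 has entry 1. Hence TGC holds.

Conversely, take a decomposition with at most $2\nu+2$ segments. In the block of $x$, a single segment $A_x$ covers column 1, and a single segment $B_x$ covers column 5. A single segment $C_x$ covers column 3 below the top row. The top row shows that $A_x\ne B_x$. Declare $x$ true if and only if $C_x=A_x$.

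In a clause row, each block is met by at least two segments, and no segment meets two blocks. So for one of the three variables $x$ of the clause, only $A_x$ and $B_x$ meet the block of $x$ in this row. Both must cover its entry 2. If the literal is $x$, then $A_x$ covers columns 1 and 4, so $C_x=A_x$. If it is $\bar x$, then $B_x$ covers columns 2 and 5, so $C_x=B_x\ne A_x$. In either case the literal is true. □

### 4.2 A Finite Distance Bound

The two extra segments in the preceding proof cover cells in blocks that are far apart, which a fixed distance bound forbids. We therefore need a different construction. We first treat $c=2$.

Number the columns $0,1,\dots,8\nu$, so that leaf positions range over $0,\dots,8\nu+1$. For $u=1,\dots,2\nu$, *site* $u$ consists of the columns $4u-3$, $4u-2$ and $4u-1$. Sites $2j-1$ and $2j$ represent the $j$-th variable and its negation. For $g=0,\dots,2\nu$, we call column $4g$ *gap* $g$. Thus site $u$ lies between gaps $u-1$ and $u$. A gap is *inner* if $0<g<2\nu$. Put $d_g=2$ for odd $g$ and $d_g=1$ for even $g$, so that

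$$\sum_{g\text{ inner}}d_g=3\nu-1. \tag{8}$$

The first row of the matrix is the *reference row*. It has entries $(1,0,1)$ in every site, entry $d_g+2$ in each inner gap $g$, and entry 1 in gaps $0$ and $2\nu$.

A *test* is a set of sites that is either a pair $\{2j-1,2j\}$ or the set of literals of a clause. For each test $C$, we append a zero row followed by two *test rows*. Assign one of these two rows, $\rho_g$, to each gap $g$, in such a way that $\rho_0$ is the upper row and

$$\rho_{u-1}\ne\rho_u\iff u\in C.$$

For each site $u$, fill in the following cells:

- its *left cell* $(\rho_{u-1},4u-3)$ has entry $d_{u-1}+1$, and we say that it *belongs to* gap $u-1$;
- its *right cell* $(\rho_u,4u-1)$ has entry $d_u+1$, and belongs to gap $u$;
- its *center cells* $(\rho_{u-1},4u-2)$ and $(\rho_u,4u-2)$ have entry 1. They are the same cell if $u\notin C$.

All other entries of the test rows are zero. Call the resulting matrix $J$. Its entries are at most 4. To illustrate the pattern, for $\nu=1$ and the single test $\{1,2\}$ we get

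$$
\begin{pmatrix}
1&1&0&1&4&1&0&1&1\\
0&0&0&0&0&0&0&0&0\\
0&2&1&0&0&0&1&2&0\\
0&0&1&3&0&3&1&0&0
\end{pmatrix}.
$$

We say that a segment is *confined* to site $u$ if it covers at least one cell, and all cells that it covers in $J$ lie in the columns of $u$. The reference row will limit the number of confined segments, while each test will require one.

**Lemma 4.2.** *If $J$ has a decomposition with beam-on time at most $8\nu-1$ under TGC and IDC with $c=2$, then the formula is satisfiable.*

*Proof.* Let $T\le8\nu-1$ be the beam-on time. We first show that every test $C$ contains a site with a confined segment. Suppose that $C$ does not, and consider its two test rows.

By TGC, a single segment $G_u$ covers the center cells of site $u$. Let $Y_g$ be the set of segments covering a cell that belongs to gap $g$. The two cells belonging to an inner gap lie in the same row and are separated by a zero. Hence, by (8),

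$$\sum_{g=0}^{2\nu}|Y_g|=4+2\sum_{g\text{ inner}}(d_g+1)=10\nu. \tag{9}$$

*Claim.* If $S\in Y_g\cap Y_{g'}$ with $g<g'$, then $S=G_u$ for some $u$ with $g<u\le g'$.

Assume not, and consider the leaves of $S$. Since $S\in Y_g$, we have $\ell_{\rho_g}\le4g+1$. So there is a largest $u\in\{g+1,\dots,g'\}$ with $\ell_{\rho_{u-1}}\le4u-2$. As $S\ne G_u$, it follows that

$$r_{\rho_{u-1}}\le4u-2.$$

We also have

$$\ell_{\rho_u}\ge4u-1.$$

For $u<g'$, this follows from the maximality of $u$. For $u=g'$, it holds because in row $\rho_u$ the segment $S$ covers a column at least $4u-1$, but not column $4u-2$.

The two displayed inequalities force $\rho_{u-1}\ne\rho_u$, so $u\in C$. By IDC, they also show that every right leaf of $S$ is at most $4u$ and every left leaf is at least $4u-3$. Thus $S$ is confined to a site of $C$. This contradiction proves the claim.

Suppose a segment lies in exactly $q\ge1$ of the sets $Y_g$. Applying the claim to consecutive indices among these $q$ sets, we see that the segment equals $G_u$ for at least $q-1$ sites $u$. Summing over all segments gives

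$$\sum_g|Y_g|\le T+2\nu\le10\nu-1,$$

contrary to (9). So every test contains a site with a confined segment.

In the reference row, any two gaps are separated by a zero, and the gap entries add up to $(3\nu-1)+2(2\nu-1)+2=7\nu-1$. Hence $7\nu-1$ different segments cover a cell in a gap column of this row. None of them is confined, so at most $\nu$ segments are confined.

Each of the $\nu$ disjoint pairs $\{2j-1,2j\}$ is a test. Therefore exactly one site of each pair has a confined segment. Declare the corresponding literals true. Since every clause is a test, this assignment satisfies the formula. □

**Lemma 4.3.** *If the formula is satisfiable, then $J$ has a decomposition with beam-on time $8\nu-1$ under TGC and IDC with $c=2$.*

*Proof.* Fix a satisfying assignment, and call a site true if its literal is true. We use the following segments, where $k=4u-2$. In every row, their leaves will lie in the stated ranges.

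| Segment | Number | Left leaves | Right leaves |
|---|---|---|---|
| $A_u$ | one per site | $[k-2,\,k]$ | $[k,\,k+2]$ |
| $B_u$ | one per site | $[k-1,\,k+1]$ | $[k+1,\,k+3]$ |
| $F_u$ | one per true site | $[k-1,\,k+1]$ | $[k,\,k+2]$ |
| type $Z_g$ | $d_g$ per inner gap | $[4g-1,\,4g+1]$ | $[4g,\,4g+2]$ |

By (8), there are $4\nu+\nu+(3\nu-1)=8\nu-1$ segments. The ranges guarantee IDC. The two ranges of each segment intersect, and we close the segment at a common position in every row where it is not used below.

In the reference row, $A_u$ covers columns $k-2$ and $k-1$, and $B_u$ covers columns $k+1$ and $k+2$. Each segment of type $Z_g$ covers column $4g$. This delivers the reference row exactly.

Now consider the rows of a test $C$. Choose a true site $w\in C$, and let $h$ be the even one of the gaps $w-1$ and $w$. We proceed in four steps.

1. For every site $u$, let $A_u$ cover its left cell and $B_u$ its right cell. Each cell belonging to gap $g$ now lacks $d_g$ units.

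2. For every true site $u$, let $F_u$ cover the cell of $u$ that belongs to an odd gap. Let $F_w$ also cover the cell of $w$ that belongs to gap $h$. This is possible because $w\in C$, so the left and right cells of $w$ lie in different rows. This step supplies one unit to each odd gap and one to gap $h$.

3. For $u\le h$, extend $B_u$ to the center cells and the left cell of $u$. For $u>h$, extend $A_u$ to the center cells and the right cell of $u$. The extended segment has $(\ell,r)=(k-1,k+2)$ in one row if $u\notin C$. If $u\in C$, it has $(k-1,k+1)$ in one row and $(k,k+2)$ in the other. These positions lie in the ranges of both $A_u$ and $B_u$. This step covers every center cell once and supplies one unit to each gap $g\ne h$.

4. Steps 2 and 3 have supplied exactly $d_g$ units in total to the cells belonging to gap $g$, so no cell has received too much. Gaps $0$ and $2\nu$ have only one cell each and are complete. The two cells of an inner gap still lack $2d_g-d_g=d_g$ units in total. Each of the $d_g$ segments of type $Z_g$ supplies one of these units by covering a single cell.

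All positions used lie in the stated ranges, and the segments add up to $J$. The only vertically adjacent positive entries of $J$ are the two center cells of a site $u\in C$ in the rows of a test $C$. Step 3 covers them with the same segment, so TGC holds. □

Larger distance bounds are handled by repeating columns.

**Theorem 4.4.** *For every fixed integer $c\ge2$, BOT under TGC and IDC with bound $c$ is NP-hard for matrices with entries in $\{0,\dots,4\}$.*

*Proof.* The matrix $J$ can be built in polynomial time, so Lemmas 4.2 and 4.3 settle the case $c=2$.

For general $c$, form $J'$ by replacing each odd column of $J$ with $c-1$ consecutive copies. Let $\varphi(j)$ be the index in $J'$ of the first copy of column $j$, and let $\varphi(8\nu+1)$ be the position following the last column of $J'$. Then $\varphi$ is increasing, and $\varphi(j+2)=\varphi(j)+c$ whenever both sides are defined.

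Applying $\varphi$ to all leaf positions turns a decomposition of $J$ with bound 2 into a decomposition of $J'$ with bound $c$.

For the other direction, apply $\psi(x):=\min\{j:\varphi(j)\ge x\}$ to all leaf positions. The image of a segment covers $(m,j)$ exactly when the segment covers $(m,\varphi(j))$. Moreover, $x'\le x+c$ implies $\psi(x')\le\psi(x)+2$. This is trivial if $\psi(x)+2>8\nu+1$, and otherwise follows from $x'\le\varphi(\psi(x))+c=\varphi(\psi(x)+2)$. Thus we obtain a decomposition of $J$ with bound 2.

Both maps preserve the beam-on time. They also preserve TGC, which is a condition on individual columns. Hence the two instances have the same optimal value. □

Theorems 4.1 and 4.4 together prove Theorem 1.1(ii).

## References

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, Network flows, Prentice Hall, Englewood Cliffs, NJ, 1993.

[2] D. Baatar, H.W. Hamacher, M. Ehrgott, and G.J. Woeginger, Decomposition of integer matrices and multileaf collimator sequencing, Discrete Appl Math 152 (2005), 6–34.

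[3] C. Engelbeen and S. Fiorini, Constrained decompositions of integer matrices and their applications to intensity modulated radiation therapy, Networks 55 (2010), 138–148.

[4] C. Engelbeen, S. Fiorini, and A. Kiesel, A closest vector problem arising in radiation therapy planning, arXiv:0907.0138.

[5] C. Engelbeen and A. Kiesel, Binary matrix decompositions without tongue-and-groove underdosage for radiation therapy planning, Algorithmic Oper Res 5 (2010), no. 2.

[6] M.R. Garey and D.S. Johnson, Computers and intractability, Freeman, San Francisco, 1979.

[7] T. Kalinowski, A duality based algorithm for multileaf collimator field segmentation with interleaf collision constraint, Discrete Appl Math 152 (2005), 52–88.

[8] T. Kalinowski, Reducing the tongue-and-groove underdosage in MLC shape matrix decomposition, Algorithmic Oper Res 3 (2008), 165–174.

[9] S. Kamath, S. Sahni, J. Li, J. Palta, and S. Ranka, Leaf sequencing algorithms for segmented multileaf collimation, Phys Med Biol 48 (2003), 307–324.

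[10] S. Kamath, S. Sahni, J. Palta, S. Ranka, and J. Li, Optimal leaf sequencing with elimination of tongue-and-groove underdosage, Phys Med Biol 49 (2004), N7–N19.

[11] A. Rosenfeld and J.L. Pfaltz, Sequential operations in digital picture processing, J ACM 13 (1966), 471–494.

[12] R.P. Stanley, Two poset polytopes, Discrete Comput Geom 1 (1986), 9–23.

[13] D.M. Topkis, The structure of sublattices of the product of $n$ lattices, Pacific J Math 65 (1976), 525–532.
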